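\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bj}{\mathbf{j}}
\newcommand{\Bl}{\mathbf{l}}
\newcommand{\Bm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\ev}{ev}

\title{Algebraic and linear relations among the derivatives of the hypergeometric function ${}_1F_1$ of a matrix argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The holonomic gradient method for the largest root of an $m\times m$ Wishart matrix rests on a theorem of Hashiguchi, Numata, Takayama and Takemura. For distinct eigenvalues of $Y$, it reduces all derivatives of $F={}_1F_1(a;c;Y)$ to the $2^m$ square-free ones. We strengthen it in two directions, assuming that $m\ge2$ and that none of $2a$, $2c$, $2(c-a)$ is an integer less than $m$. This condition on $a,c$ holds for every nonsingular Wishart distribution. First, the square-free derivatives of order at most two already determine all derivatives algebraically. More precisely, the $m(m+1)/2$ functions $\partial_i\log F$ and $\partial_i\partial_j\log F$, $i<j$, are a transcendence basis, over the rational functions, of the field generated by all derivatives of $\log F$. Second, for arbitrary eigenvalue multiplicities $m_1,\dots,m_k$ we give an explicit Pfaffian system and a Gr\"obner basis of rank $\prod_\alpha(m_\alpha+1)$, and we prove that this rank is minimal.
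\end{abstract}

\section{Introduction}

The distribution function of the largest root of a real $m\times m$ Wishart matrix is an elementary factor times a hypergeometric function $F={}_1F_1(a;c;Y)$ of a matrix argument (Constantine \cite{constantine}). The zonal series for $F$ converges slowly when $Y$ is large. Hashiguchi, Numata, Takayama and Takemura \cite{hntt} therefore evaluated $F$ by integrating the differential equations of Muirhead \cite{muirhead70}. Their main theorem states that Muirhead's operators are a Gr\"obner basis whose standard monomials are the $2^m$ square-free derivatives. They point out two limitations. The number of unknown functions is exponential in $m$, and the eigenvalues of $Y$ have to be distinct. Finding equations for general patterns of equal eigenvalues is the first open problem in their paper.

Several authors have continued this work. G\"orlach, Lehn and Sattelberger \cite{gls} determined the singular locus of Muirhead's system and studied its characteristic variety. They also explain Kondo's observation that the holonomicity conjecture of \cite{hntt} fails for $m=4$. Noro \cite{noro} gave an algorithm for finding equations on diagonal regions, and established that it succeeds when no multiplicity exceeds $36$. For a scalar matrix $Y$, a system of rank $m+1$ goes back to Davis \cite{davis}; see Forrester and Kumar \cite{fk}. The differential equations derived in these papers are linear.

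Our purpose is to find how many derivatives of $F$ are really needed, for nonlinear as well as for linear equations. Suppose that $m\ge 2$ and that
\begin{equation}\label{eq:A}
\text{none of $2a$, $2c$, $2(c-a)$ is an integer less than $m$.}
\end{equation}
This holds for a Wishart matrix with $n\ge m$ degrees of freedom. Our main result, Theorem \ref{th:alg}, shows that every derivative of $F$ is an algebraic function of the eigenvalues and of
\[
F,\qquad \partial_iF,\qquad \partial_i\partial_jF\quad(i<j).
\]
It also shows that the $m(m+1)/2$ ratios $\partial_iF/F$, $\partial_i\partial_jF/F$ are algebraically independent. Thus the exponential count of \cite{hntt} becomes a quadratic one once nonlinear relations are allowed, and the quadratic count is exact. We prove that these relations exist, but we do not write them down or base a numerical method on them.

For linear relations, Theorem \ref{th:lin} extends the Gr\"obner basis theorem of \cite{hntt} to all multiplicities $m_1,\dots,m_k$, with rank $\prod_\alpha(m_\alpha+1)$. This solves the open problem mentioned above. Under \eqref{eq:A} the ideal obtained is the whole annihilator, so no smaller linear system with rational coefficients exists. Both theorems also cover some parameters outside \eqref{eq:A}.

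We use several ideas from other areas. Passing from a symmetric function to a system of Knizhnik--Zamolodchikov type is the correspondence of Matsuo \cite{matsuo} and Cherednik \cite{cherednik}, which we carry out with the operators of Dunkl \cite{dunkl}. Our computation of a differential Galois group through a Fourier transform follows Katz \cite{katz}. The construction in Section \ref{sec:riccati} was suggested by conformal field theory with central charge $-2$. There, equations similar to Muirhead's are solved by determinants of hyperelliptic periods (Dub\'edat \cite{dubedat}), and are related to symplectic fermions (Kausch \cite{kausch}; see also \cite{bgs}). The residue pairing in that section is a version of the intersection pairing of Cho and Matsumoto \cite{cm}.

Section \ref{sec:prelim} collects known facts, and Section \ref{sec:two} illustrates the results in dimension two. Linear relations are treated in Section \ref{sec:lin} and algebraic relations in Section \ref{sec:alg}. Section \ref{sec:disc} lists remaining questions.

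\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge2$, $b=c-a$, $\delta=(m+1)/2$ and $[m]=\{1,\dots,m\}$. We write
\[
F(y)={}_1F_1(a;c;\diag(y_1,\dots,y_m)).
\]
We call $c$ \emph{admissible} if $2c$ is not an integer less than $m$, and we assume this whenever $F$ appears.

The following facts are classical; see Chapters 7 and 9 of \cite{muirhead82}. The function $F$ is symmetric and entire in $y$, and holomorphic in $(a,c)$. Its Taylor coefficients lie in $\Q(a,c)$. It satisfies Kummer's relation ${}_1F_1(a;c;Y)=e^{\tr Y}{}_1F_1(b;c;-Y)$. For real $a,b>\delta$,
\begin{equation}\label{eq:euler}
F=\frac{\Gamma_m(c)}{\Gamma_m(a)\Gamma_m(b)}\int_{0<X<I_m}e^{\tr XY}|X|^{a-\delta}|I_m-X|^{b-\delta}\,dX,
\end{equation}
where $\Gamma_r(a)=\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma(a-i/2)$. Moreover $F$ is annihilated by
\[
g_i=y_i\partial_i^2+(c-y_i)\partial_i+\frac12\sum_{j\ne i}\frac{y_j}{y_i-y_j}(\partial_i-\partial_j)-a,\qquad i\in[m].
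\]
The largest root $\ell_1$ of a Wishart matrix with $n\ge m$ degrees of freedom and covariance $\Sigma$ satisfies
\begin{equation}\label{eq:wishart}
\Pr[\ell_1<x]=\frac{\Gamma_m(a)}{\Gamma_m(c)}\Big(\prod_ie^{-y_i}y_i^{n/2}\Big)F(y),\qquad a=\delta,\quad b=\frac n2,
\end{equation}
where the $y_i$ are the eigenvalues of $x\Sigma^{-1}/2$.

The result that we extend is the following.

\begin{theorem}[Theorem 2 of \cite{hntt}]\label{th:old}
In $\C(y)\langle\partial_1,\dots,\partial_m\rangle$, the operators $g_1,\dots,g_m$ are a Gr\"obner basis for the graded lexicographic order. The standard monomials are the $2^m$ square-free products of the $\partial_i$.
\end{theorem}

We need three facts from differential Galois theory \cite[Chapters 1, 2, 5, 8 and Appendix D]{vdps}. Consider an integrable linear system over a field $K$ of rational functions. Let $V$ be its solution space at a nonsingular point and $\mathcal G\subset GL(V)$ its Galois group.
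\begin{itemize}
\item[(G1)] $\mathcal G$ contains the monodromy group. It acts irreducibly on $V$ if and only if the system is irreducible over $K$.
\item[(G2)] An intermediate differential field of the Picard--Vessiot extension, with pointwise stabilizer $\mathcal H$, has transcendence degree $\dim\mathcal G/\mathcal H$ over $K$.
\item[(G3)] Suppose there is one variable, and the only finite singularity is a regular one at $0$. Then $\mathcal G$ is generated, as an algebraic group, by the exponential torus, the formal monodromy and the unipotent Stokes matrices at infinity (Ramis).
\end{itemize}

Our asymptotic expansions are taken as $x\to\ii\infty$ along the imaginary axis. They are finite sums of series $e^{\lambda x}x^\mu\sum_{n\ge0}a_nx^{-n}$ with real $\lambda$. Such expansions can be added and multiplied, and their coefficients are unique.

\section{The case of dimension two}\label{sec:two}

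The difficulty on the diagonal comes from the choice of unknown functions. For $m=2$ we replace $\partial_1\partial_2F$ by the entire function
\[
F_{12}=\partial_1\partial_2F-\frac{\partial_1F-\partial_2F}{2(y_1-y_2)}.
\]
On the line $y_1=y_2=u$ put $w_2=F_{12}$, $w_1=\partial_1F+\partial_2F-2F_{12}$ and $w_0=F-w_1-w_2$. Lemma \ref{lem:system} below gives
\[
\frac{d}{du}\begin{pmatrix}w_0\\w_1\\w_2\end{pmatrix}
=\left[\begin{pmatrix}0&0&0\\0&1&0\\0&0&2\end{pmatrix}
+\frac1u\begin{pmatrix}-2a&b-\frac12&0\\2a&1-c&2b\\0&a-\frac12&-2b\end{pmatrix}\right]
\begin{pmatrix}w_0\\w_1\\w_2\end{pmatrix}.
\]
For $f(u)=F(u,u)$ we find $f'=w_1+2w_2$ and $2uw_2=uf''+(c-u)f'-2af$. The last row then becomes
\[
u^2f'''+u(3c-1-3u)f''+\{2(c-u)(c-1-u)-4au\}f'-4a(c-1-u)f=0.
\]
This is the equation obtained by l'H\^opital's rule in Section 3.2 of \cite{hntt}.

For $m=2$ the numbers $2^m-1$ and $m(m+1)/2$ agree. The first case in which Theorem \ref{th:alg} produces a nonlinear relation is $m=3$, where it applies to $\partial_1\partial_2\partial_3F$.

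\section{Linear relations for a general dimension}\label{sec:lin}

\subsection{A Pfaffian system for every diagonal region}

Let $\Bm=(m_1,\dots,m_k)$ consist of positive integers with sum $m$. Divide $[m]$ into blocks of these sizes. Let $f(u_1,\dots,u_k)$ be the restriction of $F$ obtained by setting $y_i=u_\alpha$ for $i$ in block $\alpha$. Put
\[
\mathcal J=\prod_{\alpha=1}^k\{0,1,\dots,m_\alpha\},\qquad|\Bj|=j_1+\dots+j_k.
\]
A set $I\subset[m]$ has \emph{type} $\Bj\in\mathcal J$ if it has $j_\alpha$ elements in block $\alpha$.

We describe matrices indexed by $\mathcal J$ through moves. A move $\Bj\to\Bj'$ with rate $\varrho$ contributes $\varrho$ to the entry $(\Bj',\Bj)$ and $-\varrho$ to the entry $(\Bj,\Bj)$. Define $B_\alpha$, and $\Omega_{\alpha\beta}=\Omega_{\beta\alpha}$ for $\alpha\neq\beta$, by the following table.
\[
\begin{array}{c|l|l}
\text{matrix}&\text{move}&\text{rate}\\\hline
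B_\alpha&\Bj\to\Bj+e_\alpha&(m_\alpha-j_\alpha)(a-|\Bj|/2)\\
&\Bj\to\Bj-e_\alpha&j_\alpha\,(b-(m-|\Bj|)/2)\\\hline
\Omega_{\alpha\beta}&\Bj\to\Bj-e_\alpha+e_\beta&j_\alpha(m_\beta-j_\beta)\\
&\Bj\to\Bj+e_\alpha-e_\beta&j_\beta(m_\alpha-j_\alpha)
\end{array}
\]
Moves leaving $\mathcal J$ have rate zero. Let $N_\alpha=\diag(j_\alpha)_{\Bj\in\mathcal J}$.

Let $s_{ij}$ exchange $y_i$ and $y_j$. The Dunkl operators
\[
T_i=\partial_i+\frac12\sum_{j\ne i}\frac{1-s_{ij}}{y_i-y_j}
\]
commute with each other \cite{dunkl} and preserve entire functions. For $j\ne i$ the definition gives $s_{ij}T_i=T_js_{ij}$ and $T_jy_i=y_iT_j-\frac12s_{ij}$. Write $T_I=\prod_{i\in I}T_i$, and set
\[
p_I=T_I\prod_{j\notin I}(1-T_j)F,\qquad\text{so that}\qquad T_IF=\sum_{J\supset I}p_J.
\]
Let $w_\Bj(u)$ be the restriction of the sum of the $p_I$ of type $\Bj$. Then $f=\sum_\Bj w_\Bj$. For $\Bm=(1,\dots,1)$ we identify $\mathcal J$ with the set of subsets of $[m]$, so that $w=p$, and we write $N_i,B_i,\Omega_{ij}$ for the matrices.

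\begin{lemma}\label{lem:system}
Where the $u_\alpha$ are distinct and nonzero,
\begin{equation}\label{eq:system}
\frac{\partial w}{\partial u_\alpha}=P_\alpha w,\qquad
P_\alpha=N_\alpha+\frac{B_\alpha}{u_\alpha}+\frac12\sum_{\beta\ne\alpha}\frac{\Omega_{\alpha\beta}}{u_\alpha-u_\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $F$ is symmetric, $g_iF=0$ can be written as
\[
y_i(T_i^2-T_i)F=\Big[a-\Big(c-\frac{m-1}2\Big)T_i-\frac12\sum_{j\ne i}T_j\Big]F.
\]
For $i\notin J$ we have $T_Jy_i=y_iT_J-\frac12\sum_{j\in J}T_{J\setminus j}s_{ij}$. Hence $T_J$ sends the left side to
\[
y_i(T_i^2-T_i)T_JF-\frac12\sum_{j\in J}(T_j-1)T_JF.
\]
The terms $T_jT_JF$ with $j\in J$ cancel against the right side, and we obtain
\[
y_i(T_i^2-T_i)T_JF=\Big[a-\frac{|J|}2-\Big(c-\frac{m-1}2\Big)T_i-\frac12\sum_{j\notin J\cup i}T_j\Big]T_JF.
\]
Put
\[
\Phi_{i,J}=\Big(a-\frac{|J|}2\Big)p_J-\Big(b-\frac{m-1-|J|}2\Big)p_{J\cup i}.
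\]
The two sides of the preceding identity are the sums of $-y_iT_ip_{J'}$ and of $\Phi_{i,J'}$ over $J\subset J'\subset[m]\setminus i$. M\"obius inversion gives
\[
(T_i-1)p_{J\cup i}=-T_ip_J=\Phi_{i,J}/y_i.
\]
Since $s_{ij}p_I=p_{s_{ij}I}$, this is \eqref{eq:system} for $\Bm=(1,\dots,1)$.

For general $\Bm$, add these equations over all $i$ in block $\alpha$. The terms $\Omega_{ij}/(y_i-y_j)$ with $i,j$ in that block cancel in pairs, so the sum can be restricted to the diagonal region. In each remaining term, the total rate from a set $I$ to the sets of a given type depends only on the type of $I$, and it is the rate in the table. Summing over each type proves \eqref{eq:system}.
\end{proof}

On a ray $u=xv$ the system becomes
\begin{equation}\label{eq:radial}
x\frac{dw}{dx}=\Big(x\sum_\alpha v_\alpha N_\alpha+B\Big)w,\qquad
B=\sum_\alpha B_\alpha+\frac12\sum_{\alpha<\beta}\Omega_{\alpha\beta}.
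\end{equation}
No difference $v_\alpha-v_\beta$ occurs in a denominator here.

\subsection{Behavior at infinity}

Let $E_r(\eta)$ be the mean of $\exp\tr(X\diag\eta)$ over the real orthogonal projections $X$ of rank $r$, with respect to the invariant probability measure. Put $\one=(1,\dots,1)$ and
\[
\mu_r=r(m-r)-(m-r)a-rb.
\]
A related connection problem for scalar $Y$ is treated in \cite{fk}.

\begin{lemma}\label{lem:asym}
There are entire functions $q_I(\eta)$ and a formal matrix series $G=\mathrm{Id}+\sum_{n\ge1}G_n(\eta)x^{-n}$, with polynomial $G_n$, such that
\begin{equation}\label{eq:asym}
p(\eta+x\one)\sim G\cdot\big(e^{|I|x}x^{\mu_{|I|}}q_I(\eta)\big)_I,
\end{equation}
locally uniformly in $\eta\in\C^m$. The vector $q^{(r)}=(q_I)_{|I|=r}$ satisfies
\begin{equation}\label{eq:limit}
\partial_iq^{(r)}=\Big(N_i+\frac12\sum_{j\ne i}\frac{\Omega_{ij}}{\eta_i-\eta_j}\Big)q^{(r)},
\qquad\sum_{|I|=r}q_I=C_rE_r,
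\end{equation}
where $C_r$ is a nonzero constant times $1/(\Gamma_r(a)\Gamma_{m-r}(b))$. If $C_r=0$, then $q^{(r)}=0$.
\end{lemma}

\begin{proof}
Put $N=\diag(|I|)$ and $\mu=\diag(\mu_{|I|})$. By Lemma \ref{lem:system},
\begin{equation}\label{eq:transl}
\frac{dp}{dx}=\Big(N+\sum_i\frac{B_i}{x+\eta_i}\Big)p.
\end{equation}
The diagonal block of $\sum_iB_i$ on the level $|I|=r$ is the scalar $\mu_r$. Hence there is a formal fundamental matrix $Ge^{Nx}x^\mu$. Indeed, in the recursion for $G_n$, the off-diagonal blocks are found by dividing by $r-r'$ and the diagonal blocks by dividing by $n$. So $G_n$ is polynomial in $(\eta,a,c)$.

Let $G^{[n]}$ be the truncation of $G$ at $x^{-n}$. On the imaginary axis, the vector $x^{-\mu}e^{-Nx}(G^{[n]})^{-1}p$ solves a linear equation with coefficient matrix $O(|x|^{n_0-n})$. Here $n_0$ does not depend on $n$, and the bound is locally uniform in $(\eta,a,c)$. For large $n$ this vector therefore has a limit $q$, which is independent of $n$ and holomorphic in $(\eta,a,c)$. This proves \eqref{eq:asym}. It also shows that taking the limit is a linear bijection from the solutions of \eqref{eq:transl} onto $\C^{2^m}$.

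By uniformity, we may apply $\partial_i$ and $T_i$ to \eqref{eq:asym} term by term. Comparing the coefficients of $e^{rx}x^{\mu_r}$ gives the differential equation in \eqref{eq:limit}. It also gives
\[
q_I=T_I\prod_{j\notin I}(1-T_j)\sum_{|J|=r}q_J\qquad(|I|=r).
\]
So it remains to compute the last sum.

First let $a,b>\delta$ be real. In eigenvalue coordinates the integral in \eqref{eq:euler} is a positive constant times
\[
\int_{0<t_1<\dots<t_m<1}e^{x\sum t_i}E(t,\eta)\prod_{i<j}(t_j-t_i)\prod_it_i^{a-\delta}(1-t_i)^{b-\delta}\,dt.
\]
Here $E(t,\eta)$ is the mean of $\exp\tr(X\diag\eta)$ over the orthogonal conjugates $X$ of $\diag t$. It is entire, and $|E|\le\exp(\max_j|\eta_j|\sum_i|t_i|)$.

Expanding $E$ in powers of $t$ expresses the integral as a convergent sum of iterated integrals of holomorphic one-forms. So the path from $0$ to $1$ may be deformed in the upper half plane. For $|x|>\max_j|\eta_j|$, exponential decay lets us replace it by the vertical rays $0\to\ii\infty$ and $1+\ii\infty\to1$. We obtain $m+1$ terms. In term $r$, the first $m-r$ variables lie on the first ray and the others on the second.

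Rescale the variables on each ray by $1/|x|$. Watson's lemma gives an expansion of term $r$ that starts with $e^{rx}x^{\mu_r}$. Its leading coefficient contains two matrix gamma integrals, and equals
\[
E_r(\eta)\,\Gamma_{m-r}\Big(a-\frac r2\Big)\,\Gamma_r\Big(b-\frac{m-r}2\Big)
\]
times a nonzero constant and the exponential of a linear function of $(a,b)$. Multiplying by the prefactor of \eqref{eq:euler}, we get $\sum_{|J|=r}q_J=C_rE_r$. Up to factors of the same kind,
\[
C_r=\frac{\Gamma_m(c)}{\Gamma_r(a)\Gamma_{m-r}(b)}.
\]
Both sides of the identity are holomorphic in $(a,c)$, so it holds for all $a$ and all admissible $c$.
\end{proof}

The next lemma is a standard application of stationary phase; compare \cite{dkv}.

\begin{lemma}\label{lem:phase}
Let $v_1,\dots,v_k$ be real and linearly independent over $\Q$. Put $\eta_i=\tau v_\alpha$ for $i$ in block $\alpha$. As $\tau\to\ii\infty$,
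\[
E_r(\eta)\sim\sum_{\Bj\in\mathcal J,\ |\Bj|=r}e^{\tau\,\Bj\cdot v}\,\tau^{-d_\Bj/2}\big(\gamma_\Bj+\gamma_{\Bj,1}\tau^{-1}+\cdots\big),\qquad\gamma_\Bj\ne0,
\]
with integers $d_\Bj\ge0$. The expansion can be differentiated term by term. If $k=m$, then $d_I=r(m-r)$ and, with principal square roots,
\begin{equation}\label{eq:gamma}
\gamma_I=\mathrm{const}_r\prod_{i\in I,\ l\notin I}\big(\ii(v_i-v_l)\big)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=\tau\tilde v$. The critical points of $\tr(X\diag\tilde v)$ are the projections that commute with $\diag\tilde v$. They form one connected manifold for each $\Bj$, namely a product of Grassmannians. Each critical point is conjugate under $\prod_\alpha O(m_\alpha)$ to the coordinate projection of some set $I$. In graph coordinates $t_{il}$ at that projection, the phase is
\[
\sum_{i\in I}\tilde v_i-\sum_{i\in I,\ l\notin I}(\tilde v_i-\tilde v_l)t_{il}^2+O(|t|^3).
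\]
So the Hessian is nondegenerate in the normal directions, and its signature is constant on each critical manifold. The density is positive. The stationary phase formula, applied to $E_r$ and to its $\tau$-derivatives, gives all the assertions.
\end{proof}

\subsection{Gr\"obner basis and exact rank}

In this subsection $K=\C(u)$, $\partial_\alpha=\partial/\partial u_\alpha$ and $R=K\langle\partial_1,\dots,\partial_k\rangle$. Put $s(a)=2a$ if $2a\in\{0,\dots,m-1\}$, and $s(a)=m$ otherwise. If neither $2a$ nor $2b$ is a negative integer, then Lemma \ref{lem:asym} shows that
\begin{equation}\label{eq:range}
C_r\ne0\quad\Longleftrightarrow\quad m-s(b)\le r\le s(a).
\end{equation}

\begin{theorem}\label{th:lin}
Let $\Bm$ be any multiplicity pattern.

{\rm(i)} For all $a,c\in\C$ the system \eqref{eq:system} is integrable. There are operators
\[
g^\Bm_\alpha=\partial_\alpha^{m_\alpha+1}-\sum_{\Bl\in\mathcal J,\ |\Bl|\le m_\alpha}h_{\alpha,\Bl}\,\partial^\Bl,\qquad\alpha=1,\dots,k,
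\]
which form a Gr\"obner basis in $R$ for every graded term order, and which annihilate $f$ when $c$ is admissible. The standard monomials are the $\prod_\alpha(m_\alpha+1)$ monomials $\partial^\Bl$, $\Bl\in\mathcal J$. The $h_{\alpha,\Bl}$ are polynomials in $a$, $c$, the $u_\beta^{-1}$ and the $(u_\beta-u_\gamma)^{-1}$. For $\Bm=(1,\dots,1)$ we have $g_i^\Bm=y_i^{-1}g_i$.

{\rm(ii)} If $c$ is admissible and neither $2a$ nor $2b$ is a negative integer, then
\[
\dim_KRf=\#\{\Bj\in\mathcal J: m-s(b)\le|\Bj|\le s(a)\}.
\]
In particular, under \eqref{eq:A} the $g_\alpha^\Bm$ generate the whole annihilator of $f$ in $R$.
\end{theorem}

\begin{proof}
In the first two steps we assume the hypotheses of (ii).

\emph{Independence.} Restrict $\eta$ to the diagonal region, and let $q_\Bj$ be the sum of the $q_I$ of type $\Bj$. Fix $r$ with $C_r\ne0$. We claim that the $q_\Bj$ with $|\Bj|=r$ are linearly independent over the rational functions.

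Otherwise they are dependent over $\C(\tau)$ on some ray as in Lemma \ref{lem:phase}. Summing \eqref{eq:limit} as in Lemma \ref{lem:system} shows that their span is closed under $d/d\tau$. The span contains $E_r$. So $E_r$ is annihilated by a nonzero operator with polynomial coefficients, of order less than the number of these $\Bj$. Let $\tau^l\varphi(d/d\tau)$ be its part of highest degree in $\tau$. By Lemma \ref{lem:phase}, the polynomial $\varphi$ vanishes at all the distinct numbers $\Bj\cdot v$. Its degree is too small for that, and the claim follows.

Now suppose that $\sum h_\Bj(u)w_\Bj(u)=0$, where $|\Bj|$ runs over the range \eqref{eq:range} and the $h_\Bj$ are polynomials, not all zero. Substitute $u=\eta+x\one$, and let $x^l\bar h(\eta)$ be the leading term of the vector $h$. The coefficient of $e^{rx}x^{\mu_r+l}$ in the expansion is $\sum_{|\Bj|=r}\bar h_\Bj q_\Bj$. It vanishes for each $r$, so $\bar h=0$, a contradiction. Thus these $w_\Bj$ are independent over $K$.

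\emph{Vanishing.} Let $W$ be the space of vectors supported on the levels \eqref{eq:range}. All moves out of this range have rate zero, so \eqref{eq:transl} preserves $W$. The bijection in the proof of Lemma \ref{lem:asym} maps the $W$-valued solutions into $W$, and hence onto $W$. Since $q\in W$, also $p\in W$. So the remaining $w_\Bj$ are zero.

\emph{Integrability.} The matrix $\partial_\beta P_\alpha-\partial_\alpha P_\beta+[P_\alpha,P_\beta]$ annihilates $w$. Under \eqref{eq:A} all the $w_\Bj$ are independent, so this matrix is zero. It is polynomial in $(a,c)$, so it is zero for all parameters.

\emph{Gr\"obner basis.} By integrability, the space $M$ of functions $\phi:\mathcal J\to K$ is an $R$-module under
\[
\partial_\alpha\cdot\phi=\frac{\partial\phi}{\partial u_\alpha}+P_\alpha^t\phi.
\]
For admissible $c$, the map $\phi\mapsto\sum_\Bj\phi(\Bj)w_\Bj$ is $R$-linear and sends $1$ to $f$.

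Let $M_d$ consist of the restrictions to $\mathcal J$ of polynomials in $\Bj$ of degree at most $d$. It has the basis $\Bj^\Bl$ with $\Bl\in\mathcal J$ and $|\Bl|\le d$. The transpose of $B_\alpha$ or $\Omega_{\alpha\beta}$ sends $\phi$ to the sum, over two opposite moves, of the rate times $\phi(\Bj')-\phi(\Bj)$. The two rates have the same quadratic part, namely $j_\alpha|\Bj|/2$ or $-j_\alpha j_\beta$. Hence the terms of degree $d+1$ cancel, and these transposes preserve $M_d$.

As $N_\alpha$ is multiplication by $j_\alpha$, it follows that
\[
\partial^\Bl\cdot1\equiv\Bj^\Bl\pmod{M_{|\Bl|-1}}
\]
for every multi-index $\Bl$. So the elements $\partial^\Bl\cdot1$, $\Bl\in\mathcal J$, are a basis of $M$, related to the monomials by a unitriangular matrix. Also $\partial_\alpha^{m_\alpha+1}\cdot1\in M_{m_\alpha}$, because $j_\alpha(j_\alpha-1)\cdots(j_\alpha-m_\alpha)$ vanishes on $\mathcal J$. Expanding this element in the new basis defines $g_\alpha^\Bm$, with coefficients of the stated form.

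The annihilator of $1$ has codimension $|\mathcal J|$ in $R$. Its initial ideal contains the monomials $\partial_\alpha^{m_\alpha+1}$, which already generate an ideal of that codimension. Therefore the $g_\alpha^\Bm$ are a Gr\"obner basis of it. Moreover $Rf=\sum_\Bj Kw_\Bj$, so the first two steps give (ii).

Finally let $\Bm=(1,\dots,1)$. The operator $g_i^\Bm-y_i^{-1}g_i$ has order at most one and annihilates $F$. It is zero under \eqref{eq:A} by (ii), and hence for all $(a,c)$.
\end{proof}

Theorem 3 of \cite{hntt} concerns the stability of their ordinary differential equation as $x\to\infty$. For \eqref{eq:radial} there is a statement valid for all $x>0$.

\begin{proposition}
Consider \eqref{eq:wishart} with $n\ge m$ and any positive definite $\Sigma$. Let $v_\alpha$ be the distinct eigenvalues of $\Sigma^{-1}/2$, with multiplicities $m_\alpha$. Then all $w_\Bj(xv)$ are positive for $x\ge0$. If a real solution $\tilde w$ of \eqref{eq:radial} satisfies $|\tilde w_\Bj-w_\Bj|\le\epsilon w_\Bj$ for all $\Bj$ at some $x_0>0$, then it does so for all $x\ge x_0$.
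\end{proposition}

\begin{proof}
Every move inside $\mathcal J$ has a positive rate, so $B$ is the transposed generator of an irreducible Markov chain. We have $Bw(0)=0$ and $\sum_\Bj w_\Bj(0)=1$, whence $w(0)>0$. The off-diagonal entries in \eqref{eq:radial} are nonnegative, so its forward flow preserves positive vectors and nonnegative vectors. Apply this to $w$ and to $\epsilon w\pm(\tilde w-w)$.
\end{proof}

\section{Algebraic relations for a general dimension}\label{sec:alg}

From now on $\Bm=(1,\dots,1)$ and $K=\C(y)$. For a nonzero holomorphic germ $h$, let $K_h$ be the field generated over $K$ by all derivatives of $\log h$ of positive order. Equivalently, $K_h$ is generated by all ratios $\partial^\nu h/h$. Lemma \ref{lem:indep} will give the lower bound for the transcendence degree of $K_F$. Lemmas \ref{lem:riccati} and \ref{lem:irred} will give the upper bound.

\subsection{Independence in the limit}

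\begin{lemma}\label{lem:indep}
If $C_1C_2\ne0$, the functions $q_I$ with $1\le|I|\le2$ are algebraically independent over $\C(\eta)$.
\end{lemma}

\begin{proof}
It suffices to prove independence over $\C(\tau)$ on each ray $\eta=\tau v$, where $v_1<\dots<v_m$ are real and linearly independent over $\Q$. Put $\vartheta=\tau\,d/d\tau$. On the ray, \eqref{eq:limit} for $r=1$ and $r=2$ reads
\begin{align}
\vartheta\phi_i&=\Big(\eta_i-\frac m2\Big)\phi_i+\frac\sigma2,\qquad\sigma=\sum_l\phi_l,\label{eq:one}\\
\vartheta\psi_{ij}&=(\eta_i+\eta_j)\psi_{ij}+\frac12\sum_{l\ne i,j}(\psi_{il}+\psi_{jl}-2\psi_{ij}),\qquad\psi_{ij}=\psi_{ji}.\label{eq:two}
\end{align}
Let $V$ be the solution space of \eqref{eq:one}. By the argument of Lemma \ref{lem:asym}, it has a basis with expansions
\[
\phi^{(i)}\sim e^{\tau v_i}\tau^{-(m-1)/2}\big(\gamma_{\{i\}}e_i+O(\tau^{-1})\big).
\]

\emph{The Galois group of \eqref{eq:one} is $GL(V)$.} The exponential torus is the full diagonal torus, and the formal monodromy is scalar. By (G3) the group is connected. A connected irreducible subgroup of $GL_m$ that contains the diagonal torus is $GL_m$. So we only need irreducibility.

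Put $\Pi=\prod_i(z-v_i)$. The Weyl algebra module $\C[z,\Pi^{-1}]\Pi^{-1/2}$ is simple, because the exponent $-1/2$ is not an integer. Let $\tau$ act as $-\partial_z$ and $\partial_\tau$ as $z$. The elements $\xi_i=\Pi^{-1/2}/(z-v_i)$ are independent over $\C[\tau]$, as their pole orders show. They satisfy
\[
\tau(\partial_\tau-v_i)\xi_i=\frac12\sum_l\xi_l,
\]
which is the system for $\tau^{m/2}\phi$. The module stays simple after extension of scalars to $\C(\tau)$, and the $\xi_i$ are then a basis. Hence \eqref{eq:one} is irreducible.

\emph{The system \eqref{eq:two} is the exterior square of \eqref{eq:one}.} For solutions $\phi,\tilde\phi$ of \eqref{eq:one}, write $\phi_i\wedge\phi_j=\phi_i\tilde\phi_j-\phi_j\tilde\phi_i$, and extend this notation bilinearly. For all $i,j$ put
\begin{equation}\label{eq:wedge}
\psi_{ij}=(\eta_i-\eta_j)\,\phi_i\wedge\phi_j+\frac12\,\sigma\wedge(\phi_i+\phi_j).
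\end{equation}
With $\nu=\sum_l\eta_l\phi_l$ we have
\[
\vartheta\sigma=\nu,\qquad\sum_l\psi_{il}=\Big(\nu+\Big(\frac m2-\eta_i\Big)\sigma\Big)\wedge\phi_i.
\]
Using these identities, both sides of \eqref{eq:two} become
\[
(\eta_i+\eta_j+1-m)(\eta_i-\eta_j)\,\phi_i\wedge\phi_j
+\frac12\sigma\wedge(\eta_j\phi_i+\eta_i\phi_j)
+\Big(\frac\nu2-\frac{m\sigma}4\Big)\wedge(\phi_i+\phi_j).
\]
The map from $(\phi_i\wedge\phi_j)_{i<j}$ to $(\psi_{ij})_{i<j}$ is invertible over $\C(\tau)$, since its leading term is $\tau\diag(v_i-v_j)$. So \eqref{eq:wedge} identifies the solutions of \eqref{eq:two} with $\bigwedge^2V$.

\emph{The orbit of $(q^{(1)},q^{(2)})$ is open.} Compare the sum of the components of $q^{(1)}$ with the expansion of $C_1E_1$. This gives $q^{(1)}=C_1\chi$, where $\chi=\sum_i\phi^{(i)}$.

For the solution corresponding to $\phi^{(i)}\wedge\phi^{(j)}$, the sum of the components has leading term
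\[
(v_i-v_j)\gamma_{\{i\}}\gamma_{\{j\}}\,e^{\tau(v_i+v_j)}\tau^{-(m-2)}.
\]
By \eqref{eq:gamma}, $\gamma_{\{i,j\}}$ is a fixed nonzero constant times $|v_i-v_j|\gamma_{\{i\}}\gamma_{\{j\}}$. Therefore $q^{(2)}$ corresponds to a nonzero multiple of
\[
\omega=\sum_{i<j}\phi^{(i)}\wedge\phi^{(j)}.
\]
A skew-symmetric matrix of even order with all upper entries equal to $1$ has Pfaffian $1$. Thus $\omega^{m/2}\ne0$ and $\chi\neq0$ if $m$ is even, while $\chi\wedge\omega^{(m-1)/2}\ne0$ if $m$ is odd. In each case, by the normal form of alternating tensors, these conditions define a single open $GL(V)$-orbit in $V\oplus\bigwedge^2V$.

This orbit has dimension $m(m+1)/2$. By (G2), that is the transcendence degree of the field generated by the components of $q^{(1)}$ and $q^{(2)}$.
\end{proof}

\subsection{A solution from a Riccati system}\label{sec:riccati}

\begin{lemma}\label{lem:riccati}
For any $a,c\in\C$, the equations $g_1h=\dots=g_mh=0$ have a nonzero local solution $h$ such that $K_h$ has transcendence degree at most $m(m+1)/2$ over $K$.
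\end{lemma}

\begin{proof}
We construct a connection of rank $2m+2$ that preserves a symmetric bilinear form. The solution $h$ will come from a horizontal isotropic subspace.

\emph{The connection.} Put
\[
n_1=\lceil\delta\rceil,\quad n_2=\lfloor\delta\rfloor,\quad
\rho=\delta-c,\quad\lambda=2a-c-\frac{n_1-n_2}2,
\]
\[
\Pi(z)=\prod_i(z-y_i),\qquad\Lambda=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
A(z)=\Lambda+\frac1z\begin{pmatrix}\lambda&\rho-\lambda\\\rho+\lambda&-\lambda\end{pmatrix}.
\]
Let $\mathcal E=K[z,\Pi^{-1}]^2$. The operators
\[
\nabla=\partial_z+A(z)-\frac1{2z}-\sum_i\frac1{2(z-y_i)},\qquad
\nabla_i=\partial_i+\frac1{2(z-y_i)}
\]
commute. So the $\nabla_i$ define an integrable connection on $H=\mathcal E/\nabla(z\mathcal E)$.

Let $v\in K^2$ and $l\ge1$. The element $\nabla(zv(z-y_i)^{-l})$ has leading term $-(l+\frac12)y_iv(z-y_i)^{-l-1}$ at $y_i$, and at most simple poles at the other $y_j$. The element $\nabla(z^lv)$ has leading term $z^l\Lambda v$ at infinity, and at most simple poles at the $y_j$. Hence $H$ is spanned by the classes of $v$ and $v/(z-y_i)$, and $\dim H\le2m+2$.

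\emph{The bilinear form.} The operator $\nabla$ is bijective on formal Laurent series at each $y_i$, where its residue is $-1/2$. The same holds at infinity, since $\Lambda$ is invertible. Using these local inverses, define
\[
\langle f,g\rangle=\sum_{z_0\in\{y_1,\dots,y_m,\infty\}}\Res_{z=z_0}\frac{\det(\nabla^{-1}f,g)}{z\Pi}\,dz.
\]
Since $\tr A=0$,
\[
\partial_z\frac{\det(f,g)}{z\Pi}=\frac{\det(\nabla f,g)+\det(f,\nabla g)}{z\Pi},
\]
and the same identity holds with $\partial_i,\nabla_i$ in place of $\partial_z,\nabla$. So the form is symmetric and is preserved by the connection. It vanishes for $f\in\nabla(z\mathcal E)$ by the residue theorem, and thus descends to $H$.

Let $L$ be the space of polynomial vectors $(f_1,f_2)^t$ with $\deg f_1<n_1$ and $\deg f_2<n_2$. Its dimension is $m+1$. It lies in the lattice
\[
\mathcal L=z^{n_1-1}K[[z^{-1}]]\oplus z^{n_2-1}K[[z^{-1}]].
\]
Since $0\le n_1-n_2\le1$, the operator $\nabla$ preserves each $z^{-l}\mathcal L$. It acts on the successive quotients by triangular matrices with diagonal $1,-1$. Hence $\nabla^{-1}\mathcal L=\mathcal L$. For $f,g\in\mathcal L$ the function under the residue is then $O(z^{-2})$, and infinity contributes nothing. A point $y_j$ at which $f$ and $g$ are regular also contributes nothing, because $\nabla^{-1}f$ vanishes there.

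It follows that $L$ is isotropic, and that for $g\in L$
\[
\Big\langle\frac v{z-y_i},g\Big\rangle=-\frac{2\det(v,g(y_i))}{y_i\Pi'(y_i)}.
\]
As $n_1\le m$, a nonzero $g\in L$ cannot vanish at all the $y_i$. So $L\to H^*$ is injective, and $L\subset L^\perp$ with $\dim L^\perp=\dim H-m-1$. Therefore $\dim H=2m+2$, $L^\perp=L$, and the form is nondegenerate.

\emph{The Riccati system.} Choose an isotropic complement $L'$ of $L$ over $K$. Near a generic point $y^0$, extend the scalars to meromorphic germs. Let $\mathcal N$ be spanned by the horizontal sections whose values at $y^0$ lie in $L'$. Then $\mathcal N$ is isotropic, stable under the $\nabla_i$, and complementary to $L$. It is the graph of a map $L'\to L$, given in dual bases by a skew-symmetric matrix $Z$ of order $m+1$.

Stability of $\mathcal N$ expresses each $\partial_iZ$ as a quadratic polynomial in $Z$ over $K$. Thus $K(Z)$ is a differential field of transcendence degree at most $m(m+1)/2$.

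Let $\pr$ be the projection onto $L$ along $\mathcal N$. Define endomorphisms of $L$, and their traces, by
\[
X_if=\pr\frac f{z-y_i},\qquad\tau_i=\tr X_i\in K(Z).
\]
In the monomial basis of $L\cong H/\mathcal N$, the quotient connection is $\partial_i+X_i/2$. Its integrability gives $\partial_i\tau_j=\partial_j\tau_i$.

\emph{An equation for the traces.} Fix $i$, and write $t=z-y_i$ and $A_i=A(y_i)$. Put
\[
\kappa v=\pr(v/t),\qquad\ev f=f(y_i),\qquad Q=\ev\circ\,\kappa.
\]
Thus $Q$ is a $2\times2$ matrix. We have $X_i=S+\kappa\ev$, where $Sf=(f-f(y_i))/t$. The operator $S$ lowers degrees, and $\ev S=\ev\partial_z$. Hence
\begin{equation}\label{eq:traces}
\tau_i=\tr Q,\qquad\tr X_i^2=2\tr(X_i\partial_z)+\tr Q^2.
\end{equation}
The operator $A_iS$ maps $L$ into $L$ and lowers degrees. So $f\mapsto\pr(A_if/t)$ has trace $\tr(QA_i)$.

For $f\in L$ independent of $y$, apply $\pr\nabla_i$ to $f/t-X_if\in\mathcal N$. This gives
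\begin{equation}\label{eq:double}
\frac32\pr\frac f{t^2}=\Big(\partial_iX_i+\frac12X_i^2\Big)f.
\end{equation}
On the other hand, the following element is zero in $H$:
\begin{align*}
\nabla\frac{zf}t={}&f'+\Lambda f+\frac{y_if'+(y_iA_i-1)f}t-\frac{3y_if}{2t^2}\\
&-\frac12\sum_{j\ne i}\frac1{y_i-y_j}\Big(\frac{y_i}{z-y_i}-\frac{y_j}{z-y_j}\Big)f.
\end{align*}
Apply $\pr$ and take the trace on $L$. By \eqref{eq:traces} and \eqref{eq:double}, the terms $\tr(X_i\partial_z)$ cancel, and we get
\begin{equation}\label{eq:ward}
y_i\Big(\partial_i\tau_i+\frac12\tr Q^2-\tr(QA_i)\Big)+\tau_i
+\frac12\sum_{j\ne i}\frac{y_i\tau_i-y_j\tau_j}{y_i-y_j}=n_1-n_2.
\end{equation}

\emph{Use of isotropy.} Take $f=v/t-\kappa v\in\mathcal N$. Only $y_i$ contributes to $\langle f,f\rangle$. At that point
\[
f=\frac vt-Qv+O(t),\qquad\nabla=\partial_t-\frac1{2t}+\tilde A+O(t),
\]
where $\tilde A-A_i$ is scalar. Thus $\nabla^{-1}f=-2v+(4\tilde A-2Q)v\,t+O(t^2)$, and
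\[
0=\langle f,f\rangle=\frac{4\det((A_i-Q)v,v)}{y_i\Pi'(y_i)}
\]
for every $v$. So $Q-A_i$ is scalar, that is, $Q=A_i+\tau_i/2$.

Since $\tr A_i^2=2+4\lambda/y_i+2\rho^2/y_i^2$, equation \eqref{eq:ward} becomes
\begin{equation}\label{eq:tau}
y_i\Big(\partial_i\tau_i+\frac{\tau_i^2}4\Big)+\tau_i
+\frac12\sum_{j\ne i}\frac{y_i\tau_i-y_j\tau_j}{y_i-y_j}
=y_i+4a-2c+\frac{\rho^2}{y_i}.
\end{equation}
The form $\sum_i\tau_i\,dy_i$ is closed, so we can define $h$ by
\[
\partial_i\log h=\frac{\tau_i}4+\frac12+\frac\rho{2y_i}.
\]
On substitution, the left side of \eqref{eq:tau} minus the right side equals $4g_ih/h$. Hence $g_ih=0$ for all $i$, and $K_h\subset K(Z)$.
\end{proof}

\subsection{A transcendence basis}

To pass from $h$ to $F$ we use irreducibility for generic parameters.

\begin{lemma}\label{lem:irred}
If $1,a,b$ are linearly independent over $\Q$, the system \eqref{eq:system} with $\Bm=(1,\dots,1)$ is irreducible over $K$.
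\end{lemma}

\begin{proof}
We use induction on $m$, starting from the trivial system of rank one for $m=0$. Let $U\subset K^{2^m}$ be a subspace of dimension $d>0$ that is stable under all $\partial_i-P_i$.

Let $U_\infty$ consist of the limits, as $y_m\to\infty$, of the elements of $U$ that stay bounded. It has dimension $d$ over $\C(y_1,\dots,y_{m-1})$. It is stable under $N_m$ and under the limits of $\partial_i-P_i$ for $i<m$. Hence $U_\infty=U_0\oplus U_1$, according to the eigenvalue of $N_m$. Here $U_0$ and $U_1$ are subsystems of the systems in $m-1$ variables in which $(a,b)$ is replaced by $(a,b-\frac12)$ and $(a-\frac12,b)$, respectively. Let $d_0,d_1$ be their dimensions. It suffices to show $d_0=d_1$, since then both are nonzero and induction gives $d=2^m$.

This is a Fuchs relation. Let $\xi$ span $\bigwedge^dU$ and have coprime polynomial entries in $y_m$. Let matrices act on the exterior power as derivations. Then $(P_m-\partial_m)\xi=\varphi\xi$ for some $\varphi\in K$. As a function of $y_m$, $\varphi$ has at most simple finite poles, at $0$ and at the $y_j$. Its residues are eigenvalues of $B_m$ and of $\Omega_{mj}/2$ on the exterior power. On $K^{2^m}$ these matrices have eigenvalues $0,(m-1)/2-c$ and $0,-1$. So the sum of the residues lies in $\mathbb Zc+\Q$.

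This sum is also the coefficient of $1/y_m$ in $\varphi$ at infinity. The diagonal blocks of $B_m+\frac12\sum_j\Omega_{mj}$ on the two eigenspaces of $N_m$ are the scalars $-a$ and $-b$. The leading coefficient of $\xi$ spans $\bigwedge^dU_\infty$. Comparing the two highest powers of $y_m$ therefore shows that the sum is $-d_0a-d_1b-\deg\xi$. Thus $d_0a+d_1b\in\mathbb Z(a+b)+\Q$, and $d_0=d_1$.
\end{proof}

\begin{theorem}\label{th:alg}
Let $m\ge2$ and let $c$ be admissible.

{\rm(i)} For every $a\in\C$, the transcendence degree of $K_F$ over $\C(y)$ is at most $m(m+1)/2$.

{\rm(ii)} Suppose that neither $2a$ nor $2b$ is an integer less than $2$, and that at least one of them is not an integer less than $m$. This holds under \eqref{eq:A}. Then
\[
\partial_i\log F\quad(1\le i\le m),\qquad\partial_i\partial_j\log F\quad(1\le i<j\le m)
\]
form a transcendence basis of $K_F$ over $\C(y)$. In particular, every derivative of $F$ is algebraic over the field generated by $\C(y)$, $F$, the $\partial_iF$ and the $\partial_i\partial_jF$ with $i<j$.
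\end{theorem}

\begin{proof}
(i) First let $a,c$ be algebraically independent over $\Q$, with $\operatorname{Im}c<0$. Let $V$ be the solution space of Muirhead's equations and $\mathcal G$ their Galois group. By the proof of Theorem \ref{th:lin}, summing the components identifies the solutions of \eqref{eq:system} with $V$.

For $0\ne h\in V$, an element of $\mathcal G$ fixes $K_h$ pointwise if and only if it fixes the point $[h]\in\mathbb P(V)$. By (G2), the transcendence degree of $K_h$ is the dimension of the orbit $\mathcal G[h]$.

Let $\Theta\in\mathcal G$ be the monodromy along the loop $e^{2\pi\ii t}y$, $0\le t\le1$. By \eqref{eq:radial}, it has the same eigenvalues as $e^{2\pi\ii B}$. To find them, let $\chi_I(J)$ be $1$ if $I\subset J$ and $0$ otherwise, and put $r=|I|$. We have $\Omega_{ij}^t\chi_I=\chi_{s_{ij}I}-\chi_I$, and $B_i^t\chi_I=0$ for $i\notin I$. For $i\in I$,
\[
B_i^t\chi_I=\Big(a-\frac{r-1}2\Big)\chi_{I\setminus i}-\Big(c-\frac{m-1}2\Big)\chi_I-\frac12\sum_{j\notin I}\chi_{s_{ij}I}.
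\]
Adding these formulas gives
\[
B^t\chi_I=-r\Big(c-\frac{r-1}2\Big)\chi_I+\Big(a-\frac{r-1}2\Big)\sum_{i\in I}\chi_{I\setminus i}.
\]
So $\Theta$ has the eigenvalue $e^{-2\pi\ii rc}$ with multiplicity $\binom mr$, for $0\le r\le m$. The eigenvalue $1$ is simple, and its eigenvector is the entire function $F$. All other eigenvalues have modulus less than one.

Take $h$ from Lemma \ref{lem:riccati}. By Lemma \ref{lem:irred} and (G1), $\mathcal Gh$ spans $V$. So some $\tilde h\in\mathcal Gh$ has a nonzero component along $F$ in the spectral decomposition of $\Theta$. Then $\Theta^n[\tilde h]\to[F]$ as $n\to\infty$. Thus $[F]$ lies in the closure of $\mathcal G[h]$, and
\[
\dim\mathcal G[F]\le\dim\mathcal G[h]\le m(m+1)/2.
\]

Now suppose that (i) fails at some $(a_0,c_0)$. Choose more than $m(m+1)/2$ ratios $\zeta_l=\partial^{\nu_l}F/F$ that are algebraically independent there. For each integer $D$, the entire functions
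\[
y^\alpha\zeta^\beta F^D,\qquad|\alpha|,|\beta|\le D,
\]
are then linearly independent over $\C$. Hence some maximal minor of their matrix of Taylor coefficients is nonzero at $(a_0,c_0)$. This minor is an element of $\Q(a,c)$, so it is nonzero at every algebraically independent pair $(a,c)$. As $D$ is arbitrary, the $\zeta_l$ are algebraically independent for every such pair. This contradicts the case already proved.

(ii) By Kummer's relation we may assume that $2b$ is not an integer less than $m$. Then $C_0C_1C_2\ne0$ by \eqref{eq:range}. We have $T_iF=\partial_iF$ and
\[
T_iT_jF=\partial_i\partial_jF-\frac{\partial_iF-\partial_jF}{2(y_i-y_j)}.
\]
In view of (i), it suffices to show that the functions $T_IF$, $|I|\le2$, satisfy no nonzero homogeneous polynomial relation over $\C[y]$.

Suppose that they do. Put $y=\eta+x\one$ and substitute \eqref{eq:asym}. With $\epsilon=e^xx^{a-b+m}$ we have $e^{rx}x^{\mu_r}=x^{\mu_0}\epsilon^rx^{-r^2}$. Hence
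\[
x^{-\mu_0}T_IF\sim\sum_J\Xi_{IJ}\,\epsilon^{|J|}x^{-|J|^2}q_J(\eta),\qquad
\Xi_{IJ}=\chi_I(J)+O(x^{-1}),
\]
where $\Xi_{IJ}$ belongs to $\hat K=\C(\eta)((x^{-1}))$. By uniqueness of expansions, the relation holds for the right sides with $\epsilon$ regarded as an indeterminate.

The square matrix $(\Xi_{IJ})_{|I|,|J|\le2}$ is invertible over $\hat K$, since it is unitriangular modulo $x^{-1}$. After this linear change of variables we obtain a nonzero homogeneous polynomial over $\hat K$ that vanishes at elements of the form
\[
\epsilon^{|I|}x^{-|I|^2}q_I+O(\epsilon^3),\qquad|I|\le2.
\]
Give the variable with index $I$ the weight $|I|$. The part of the polynomial of lowest weight is nonzero and homogeneous, and it vanishes at $(x^{-|I|^2}q_I)_{|I|\le2}$.

Since $q_\emptyset=C_0$ is a nonzero constant, this yields a nontrivial polynomial relation over $\hat K$ among the $q_I$ with $1\le|I|\le2$. The coefficient of a suitable power of $x$ is a nontrivial relation over $\C(\eta)$. This contradicts Lemma \ref{lem:indep}.
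\end{proof}

The elementary factor in \eqref{eq:wishart} has rational logarithmic derivatives. So part (ii) applies to $\Pr[\ell_1<x]$, as a function of $y$, for every $n\ge m$. It also bounds nonlinear systems from below. Under its hypotheses, suppose that functions $Z_1,\dots,Z_d$ satisfy a first-order system with right sides rational in $(y,Z)$, and that each $\partial_i\log F$ is algebraic over $K(Z)$. Then every element of $K_F$ is algebraic over $K(Z)$, and so $d\ge m(m+1)/2$.

\section{Discussion of open problems}\label{sec:disc}

For distinct eigenvalues and under \eqref{eq:A}, the derivatives of $F$ span a space of dimension exactly $2^m$ over $\C(y)$, while the derivatives of $\log F$ have transcendence degree exactly $m(m+1)/2$. Our proof does not give generators for the ideal of algebraic relations among the square-free derivatives. Such generators would be a nonlinear counterpart of the Gr\"obner basis in Theorem \ref{th:old}.

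Theorem \ref{th:alg} concerns only distinct eigenvalues. We have not determined the transcendence degree on a general diagonal region, nor whether $F$ itself is transcendental over $K_F$. The parameters excluded from part (ii) of Theorems \ref{th:lin} and \ref{th:alg} also need a separate study.

Finally, we have not carried out numerical experiments. Equation \eqref{eq:radial} has no small denominators when eigenvalues of $\Sigma$ are close, and for $n\ge m$ its exact flow does not amplify relative errors. It would be useful to measure how much of this advantage survives discretization.

\begin{thebibliography}{99}
\bibitem{bgs} M. Bershtein, A. Grigorev and A. Shchechkin. $(1,k)$ CFT and RH problem with the $c=-2$ case. arXiv:2607.18120, 2026.
\bibitem{cherednik} I. Cherednik. Integration of quantum many-body problems by affine Knizhnik--Zamolodchikov equations. \emph{Adv. Math.} 106 (1994), 65--95.
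\bibitem{cm} K. Cho and K. Matsumoto. Intersection theory for twisted cohomologies and twisted Riemann's period relations I. \emph{Nagoya Math. J.} 139 (1995), 67--86.
\bibitem{constantine} A. G. Constantine. Some non-central distribution problems in multivariate analysis. \emph{Ann. Math. Statist.} 34 (1963), 1270--1285.
\bibitem{davis} A. W. Davis. On the null distribution of the sum of the roots of a multivariate beta distribution. \emph{Ann. Math. Statist.} 41 (1970), 1557--1562.
\bibitem{dubedat} J. Dub\'edat. Euler integrals for commuting SLEs. arXiv:math/0507276, 2005.
\bibitem{dkv} J. J. Duistermaat, J. A. C. Kolk and V. S. Varadarajan. Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. \emph{Compositio Math.} 49 (1983), 309--398.
\bibitem{dunkl} C. F. Dunkl. Differential-difference operators associated to reflection groups. \emph{Trans. Amer. Math. Soc.} 311 (1989), 167--183.
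\bibitem{fk} P. J. Forrester and S. Kumar. Differential recurrences for the distribution of the trace of the $\beta$-Jacobi ensemble. arXiv:2011.00787, 2020.
\bibitem{gls} P. G\"orlach, C. Lehn and A.-L. Sattelberger. Algebraic analysis of the hypergeometric function ${}_1F_1$ of a matrix argument. arXiv:2005.06162, 2020.
\bibitem{hntt} H. Hashiguchi, Y. Numata, N. Takayama and A. Takemura. Holonomic gradient method for the distribution function of the largest root of a Wishart matrix. arXiv:1201.0472; \emph{J. Multivariate Anal.} 117 (2013), 296--312.
\bibitem{katz} N. M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton University Press, 1990.
\bibitem{kausch} H. G. Kausch. Curiosities at $c=-2$. arXiv:hep-th/9510149, 1995.
\bibitem{matsuo} A. Matsuo. Integrable connections related to zonal spherical functions. \emph{Invent. Math.} 110 (1992), 95--121.
\bibitem{muirhead70} R. J. Muirhead. Systems of partial differential equations for hypergeometric functions of matrix argument. \emph{Ann. Math. Statist.} 41 (1970), 991--1001.
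\bibitem{muirhead82} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{noro} M. Noro. System of partial differential equations for the hypergeometric function ${}_1F_1$ of a matrix argument on diagonal regions. \emph{Proc. ISSAC 2016}, doi:10.1145/2930889.2930905.
\bibitem{vdps} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\end{thebibliography}

\end{document}
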